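# Attractive Fixed Points in n-Neuron Discrete Time Recurrent Networks: Asymmetry and Saturation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the location of attractive fixed points in recurrent networks of $n\ge2$ sigmoid neurons with nonzero self-loops. The loop gain of a neuron is the absolute weight of its self-loop times the slope of its transfer function. Tiňo, Horne and Giles proved that if two neurons mutually excite or mutually inhibit each other, both gains are below 1 at every attractive fixed point. We replace their hypothesis by a bound $\theta$ on a normalized asymmetry of the weight matrix, which is zero in their case. For $\theta<1$, the mean of the $k$ largest gains at an attractive fixed point is shown to be less than
$$\left(\frac{400\,n}{k(1-\theta^2)}\right)^{\frac2\pi\arctan\theta}.$$
The signs of the weights are arbitrary. A matching lower bound for the worst case holds for all $n$, $k$ and $\theta<1$, with 400 replaced by another absolute constant. For $\theta\ge1$ there is no finite bound.

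## 1 Introduction

This paper asks how close to saturation the attractive fixed points of a discrete-time recurrent network must be. Such points represent stored memories and loops of simulated automata, and their proximity to vertices of the unit cube allows them to be read as binary states.

Hirsch [3] showed that attractive fixed points saturate when all weights are multiplied by a growing factor, provided the self-loops have a common sign. Tiňo, Horne and Giles [10, Theorem 1] gave an explicit bound for two neurons with weight matrix $\begin{pmatrix}a&b\\c&d\end{pmatrix}$. If $bc>0$, every attractive fixed point $(x,y)$ satisfies
$$|a|\,x(1-x)<1,\qquad |d|\,y(1-y)<1. \tag{1}$$
They named the extension to $n$ neurons as their goal. In [11] they obtained rates at which attractive periodic points of larger networks approach saturation as the weights grow. Here we determine, up to an absolute constant, what replaces the right-hand side of (1) for any number of neurons and any level of asymmetry.

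The closest mathematical work concerns Matsaev's inequality between the real and imaginary parts of a Volterra operator [1]. Long [7] recently found its sharp constant, $\cot(\pi/2p)$ in the Schatten class of exponent $p\ge2$, together with corrections for nonzero spectrum. The proof transfers scalar inequalities to matrices through Heinävaara's measure [2]. We use that transfer (Lemma 2), and also the subharmonic function of Pichorides [8].

Our problem, however, lies at the exponent where $\theta\cot(\pi/2p)=1$. There the gains cancel from the two sides of the power inequality, and the natural $\ell^p$ estimate for them is false. The new ingredients are a non-homogeneous subharmonic function that gives a weak-type estimate at this exponent, and networks that match the estimate uniformly in all parameters.

In section 3 we prove the upper bound and translate it into regions of the state space. In section 4 we construct the matching networks. Section 2 fixes the definitions.

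## 2 Dynamical systems

The network is the iteration
$$x\mapsto g(Wx+t),\qquad x\in(0,1)^n,\quad n\ge2, \tag{2}$$
where $g(s)=1/(1+e^{-s})$ acts on each coordinate and all $w_{ii}\neq0$. At a fixed point $x$ the Jacobian is $J=GW$, where $G=\operatorname{diag}(x_i(1-x_i))$. Its eigenvalues are $\lambda_1,\dots,\lambda_n$ and its spectral radius is $\rho(J)$. As in the analysis of [10], *attractive* means $\rho(J)<1$.

The *loop gains* are $\ell_i=|w_{ii}|\,x_i(1-x_i)$. The mean of the $k$ largest gains is denoted by $L_k$, $1\le k\le n$.

Put $D=\operatorname{diag}(|w_{ii}|)$. The *asymmetry* of the network is
$$\theta(W)=\inf_P\ \tfrac12\left\|D^{-1/2}\big(PWP^{-1}-(PWP^{-1})^T\big)D^{-1/2}\right\|,$$
where $P$ ranges over positive diagonal matrices and the norm is the spectral norm. Symmetric networks have asymmetry zero, and in general
$$\theta(W)\le\frac{\|W-W^T\|}{2\min_i|w_{ii}|}. \tag{3}$$
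For two neurons, $\theta(W)=\inf_{s>0}|bs-c/s|/(2\sqrt{|ad|})$. This equals $0$ if $bc\ge0$, and $\sqrt{|bc|/|ad|}$ if $bc<0$.

Call a real matrix $T$ with nonzero diagonal entries *$\theta$-admissible* if
$$|\operatorname{Im}\xi^*T\xi|\le\theta\sum_i|T_{ii}|\,|\xi_i|^2\qquad\text{for all }\xi\in\mathbb C^n. \tag{4}$$
If $\theta>\theta(W)$, then $T=G^{1/2}PWP^{-1}G^{1/2}$ is $\theta$-admissible for a suitable $P$. This matrix is similar to $J$, and $|T_{ii}|=\ell_i$.

Conversely, let $T$ be $\theta$-admissible and let $x\in(0,1)^n$ be arbitrary. The network
$$W=G^{-1/2}TG^{-1/2},\qquad t=g^{-1}(x)-Wx \tag{5}$$
has $\theta(W)\le\theta$. It fixes $x$, with gains $|T_{ii}|$ and a Jacobian similar to $T$.

Throughout,
$$\alpha=\arctan\theta,\qquad \gamma=2\alpha/\pi,\qquad p=1/\gamma .$$
For $0<\theta<1$ we have $p>2$, and convexity of the tangent gives $\theta\le2/p$. Hence
$$\theta^2(p-1)\le1,\qquad \theta^2p\le2. \tag{6}$$

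## 3 Qualitative analysis

In this section we bound the gains at a fixed point in terms of its eigenvalues. In the three preparatory lemmas, $0<\theta<1$ and $T=H+iK$ is $\theta$-admissible, with $H,K$ Hermitian. The eigenvalues of $T$ are $\lambda_j$, and $\ell_i=|T_{ii}|$.

**Lemma 1:** *For every even convex function $\chi$,*
$$\operatorname{tr}\chi(K/\theta)\le\sum_i\chi(\ell_i)\le\operatorname{tr}\chi(H).$$

*Proof:* This is Schur's majorization argument. Let $\xi^{(j)}$ be orthonormal eigenvectors of $K$. By (4), the $j$-th eigenvalue of $K/\theta$ has modulus at most $\sum_i\ell_i|\xi^{(j)}_i|^2$. The matrix $(|\xi^{(j)}_i|^2)$ is doubly stochastic and $\chi$ is nondecreasing on $[0,\infty)$, so Jensen's inequality gives the first claim. Likewise, the entries $T_{ii}=H_{ii}$ are doubly stochastic averages of the eigenvalues of $H$, which gives the second. ∎

For a function $f$, write
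$$\tilde f(z)=\int_0^1f(\tau z)\,\frac{1-\tau}{\tau}\,d\tau .$$
Heinävaara's theorem [2, Theorem 1.4 of the arXiv version] states that for Hermitian $H,K$ there is a positive measure $\mu$ on $\mathbb C\setminus\{0\}$ such that
$$\operatorname{tr}\tilde f(s_1H+s_2K)=\int f(s_1\operatorname{Re}z+s_2\operatorname{Im}z)\,d\mu(z). \tag{7}$$
This holds for all real $s_1,s_2$ and all measurable $f$ with $f(0)=0$ and $f(s)/s$ locally integrable.

The next lemma is a form of Long's spectral transfer [7]. We include a proof for completeness. The potential theory used here can be found in [9].

**Lemma 2:** *If $F$ is continuous and subharmonic on $\mathbb C$, and $F(z)=O(|z|^2)$ at $0$, then $\sum_j\tilde F(\lambda_j)\le\int F\,d\mu$.*

*Proof:* Define a measure $\sigma$ by $\int f\,d\sigma=\sum_j\tilde f(\lambda_j)$. By (7), $\mu$ has bounded support, integrates $|z|^{1/2}$, and gives no mass to lines missing the origin. The first two properties also hold for $\sigma$.

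For $f(s)=s^m$, $m\ge1$, identity (7) is polynomial in $(s_1,s_2)$. Substituting $(1,i)$ gives $\int z^m d\mu=\int z^md\sigma$. So the two measures agree on every function that vanishes at $0$ and is harmonic on an open disc about $0$ containing their supports.

Let $\omega(ds)=ds/(\pi(1+s^2))$. Every polynomial $Q$ satisfies $\log|Q(i)|\le\int\log|Q|\,d\omega$, with equality if its roots are real. Fix $\zeta\ne0$ and write $T/\zeta=H'+iK'$ with $H',K'$ Hermitian. Then
$$\begin{aligned}
\int\log|1-z/\zeta|\,d\mu
&=\iint\log|1-\operatorname{Re}(z/\zeta)-s\operatorname{Im}(z/\zeta)|\,d\mu\,\omega(ds)\\
&=\int_0^1\!\!\int\log|\det(I-\tau H'-s\tau K')|\,\omega(ds)\,\frac{1-\tau}{\tau}\,d\tau\\
&\ge\int_0^1\log|\det(I-\tau T/\zeta)|\,\frac{1-\tau}{\tau}\,d\tau
=\int\log|1-z/\zeta|\,d\sigma .
\end{aligned}$$
The changes of order are allowed because $\log(1+y)\le\sqrt y$ makes the positive parts integrable.

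Let $\nu$ be the Riesz measure of $F$ on a large disc. Jensen's formula gives $\nu(|\zeta|\le r)=O(r^2)$, so $\int|\zeta|^{-1/2}d\nu<\infty$. On that disc,
$$F(z)=h(z)+\int\log|1-z/\zeta|\,d\nu(\zeta),$$
with $h$ harmonic and $h(0)=0$. Integrating the preceding inequality against $\nu$, with the same justification, finishes the proof. ∎

We now construct the function to which Lemma 2 will be applied. Put $\beta=\theta^{-2}-1$ and $u_0=1/\cos\alpha$. For $s>0$ let
$$B(s)=\frac\beta2\big(1-(u_0/s)^p\big)_+,\qquad A(s)=\int_0^sB(y)\,\frac{dy}y .$$
Define even convex functions $\Phi,\Psi$, vanishing at $0$, by
$$\Phi'(s)=\min(s^{p-1},s),\qquad \Psi'(s)=sA(s)\qquad(s>0).$$
For $z\in\mathbb C$ write $u=|\operatorname{Re}z|$ and $v=|\operatorname{Im}z|/\theta$.

**Lemma 3:** *There is a continuous subharmonic function $F$ on $\mathbb C$ with*
$$-M|z|^p\le F(z)\le\Phi(v)-\Phi(u)+\theta^2\Psi(v)-\Psi(u),$$
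*where*
$$M=\frac{u_0^{2-p}}p\left(\frac1\theta+\frac{\beta}{e(p-2)}\right).$$

*Proof:* All functions below are symmetric in both axes. In the first quadrant write $z=re^{i\varphi}$. The double sector $\mathcal S=\{v<u\}$ is then given by $\varphi<\alpha$, and the Laplacian is $\nabla^2=\partial_u^2+\theta^{-2}\partial_v^2$.

*Step 1: two inequalities in the sector.* Put $c_q=\cos^{q-1}\alpha/(p\sin\alpha)$. For $q\in\{2,p\}$ we claim that
$$(u^q-v^q)/q\le c_q\,r^q\cos p\varphi\qquad\text{in }\mathcal S. \tag{8}$$
The case $q=p$ is Pichorides' inequality [8]. To prove both cases, let $h(\varphi)=(\cos^q\varphi-\theta^{-q}\sin^q\varphi)/q$. The function
$$h''+p^2h=(q-1)(\cos^{q-2}\varphi-\theta^{-q}\sin^{q-2}\varphi)+(p^2-q^2)h$$
is nonincreasing on $(0,\alpha)$. The expression $h'\cos p\varphi+ph\sin p\varphi$ vanishes at $0$ and $\alpha$, and its derivative is $(h''+p^2h)\cos p\varphi$. It is therefore nonnegative on $[0,\alpha]$. Thus $h/\cos p\varphi$ is nondecreasing. Its limit at $\alpha$ is $-h'(\alpha)/p=c_q$, which proves (8).

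*Step 2: a subharmonic function with surplus Laplacian.* Set
$$U_1=-c_pr^p\cos p\varphi,\qquad U_2=(v^2-u^2)/2,\qquad V=\Phi(v)-\Phi(u).$$
Let $F_1=\max(U_1,U_2)$ in $\mathcal S$, and $F_1=V$ elsewhere. All three functions vanish on $\partial\mathcal S$, so $F_1$ is continuous. By (8) and the definition of $\Phi'$,
$$-c_p|z|^p\le F_1\le V. \tag{9}$$

In $\mathcal S$ we have $\nabla^2U_1=0$ and $\nabla^2U_2=\beta$, so $F_1$ is subharmonic there.

Outside $\mathcal S$, the function $V$ has a locally Lipschitz gradient, and $\nabla^2V=\theta^{-2}\Phi''(v)-\Phi''(u)$ almost everywhere. For $u\le v<1$ this is nonnegative because $\Phi''$ increases on $(0,1)$. For $v>1$ it is nonnegative because $\Phi''(v)=1$ and $\Phi''(u)\le p-1\le\theta^{-2}$.

At a boundary point $u=v=s$, the $\varphi$-derivatives of $U_1,U_2,V$ are $r/\sin\alpha$ times $s^{p-1}$, $s$ and $\min(s^{p-1},s)$, respectively. If $s\ne0,1$, then just inside $\mathcal S$ the maximum selects the function with the smaller derivative. So $F_1$ is $C^1$ near that point, and its Laplacian has no mass on the boundary there. The finitely many remaining points are removable, since $F_1$ is continuous. Hence $F_1$ is subharmonic on $\mathbb C$.

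On $\Omega=\mathcal S\cap\{u>u_0\}$ we have $r\cos\alpha>1$, so $c_pr^p\ge c_2r^2$. By (8) with $q=2$, $F_1=U_2$ there. As measures, therefore,
$$\nabla^2F_1\ge\beta\,\mathbf 1_\Omega. \tag{10}$$

*Step 3: using the surplus.* Let $F_2=\theta^2\Psi(v)-\Psi(u)$ outside $\mathcal S$, and
$$F_2=\theta^2\Big[\Psi(u)-\tfrac12A(u)(u^2-v^2)\Big]-\Psi(u)\qquad\text{in }\mathcal S.$$
The two expressions and their gradients agree on $u=v$, so $F_2$ has a locally Lipschitz gradient. Since $A$ is nondecreasing, the bracket is at most $\Psi(v)$. Hence $F_2\le\theta^2\Psi(v)-\Psi(u)$ everywhere.

Outside $\mathcal S$ we have $\nabla^2F_2=\Psi''(v)-\Psi''(u)\ge0$, because $\Psi''=A+B$ is nondecreasing. On $\mathcal S\setminus\Omega$ we have $F_2=0$.

On $\Omega$ put $y=(u_0/u)^p\in(0,1)$. Then $u^2A''(u)\le uB'(u)=\beta py/2$, and (6) gives
$$\nabla^2F_2=-\frac{\theta^2}2A''(u)(u^2-v^2)-(1+\theta^2)B(u)
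\ge-\frac\beta2\Big[\frac{\theta^2p}{2}\,y+2(1-y)\Big]\ge-\beta .$$
By (10), $F=F_1+F_2$ is subharmonic, and it has the required upper bound.

For the lower bound, note that
$$A(s)\le\frac\beta2\log_+(s/u_0)\le A_0s^{p-2},\qquad A_0=\frac{\beta u_0^{2-p}}{2e(p-2)}.$$
Therefore $F_2\ge-\Psi(u)-\theta^2u^2A(u)/2\ge-2A_0|z|^p/p$, by (6). Since $c_p=u_0^{2-p}/(p\theta)$, adding (9) gives $F\ge-M|z|^p$. ∎

**Theorem 1:** *Assume $\theta(W)\le\theta$, where $0<\theta<1$. At every fixed point of (2), and for every $k$,*
$$kL_k^p\le\frac{400}{1-\theta^2}\sum_j|\lambda_j|^p. \tag{11}$$
*Consequently, if $\theta(W)\le\theta<1$, with $\theta=0$ allowed, every attractive fixed point satisfies*
$$L_k<\left(\frac{400\,n}{k(1-\theta^2)}\right)^{\gamma}. \tag{12}$$

*Proof:* By continuity in $\theta$, it suffices to prove (11) for $\theta>\theta(W)$. We may then use the admissible matrix $T$ of section 2.

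Integrate the upper bound of Lemma 3 using (7), and apply Lemma 1 to the even convex functions $\tilde\Phi$ and $\tilde\Psi$:
$$\int F\,d\mu\le\operatorname{tr}\big[\tilde\Phi(K/\theta)-\tilde\Phi(H)+\theta^2\tilde\Psi(K/\theta)-\tilde\Psi(H)\big]\le-(1-\theta^2)\sum_i\tilde\Psi(\ell_i).$$
Lemma 2 and the lower bound of Lemma 3 give $\int F\,d\mu\ge-Mp^{-2}\sum_j|\lambda_j|^p$. By convexity and nonnegativity, $\sum_i\tilde\Psi(\ell_i)\ge k\tilde\Psi(L_k)$.

Admissibility is preserved by scaling, so these inequalities also apply to $(X/L_k)T$ for any $X>0$. Thus
$$(1-\theta^2)\,kL_k^p\;\frac{\tilde\Psi(X)}{X^p}\le\frac M{p^2}\sum_j|\lambda_j|^p. \tag{13}$$

We average (13) with the probability density $(p-2)u_0^{p-2}X^{1-p}$ on $[u_0,\infty)$. Put $q=2p-2$. Since $\tilde\Psi=0$ on $[0,u_0]$, Tonelli's theorem gives
$$\int_{u_0}^\infty\frac{\tilde\Psi(X)}{X^{q+1}}\,dX
=\frac{\int_{u_0}^\infty B(s)s^{1-q}\,ds}{q^2(q+1)(q-2)}
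=\frac{\beta p\,u_0^{2-q}}{2q^2(q+1)(q-2)^2(3p-4)} .$$
Here $q+1\le2p$ and $q-2=2(p-2)$. So the average of $\tilde\Psi(X)/X^p$ is at least $\beta u_0^{2-p}/(192(p-2)p^3)$, and
$$(1-\theta^2)\,kL_k^p\le192\left(\frac{p-2}{\beta\theta}+\frac1e\right)\sum_j|\lambda_j|^p .$$
Now $1/(\beta\theta)=\frac12\tan(\pi/p)$, while $\sin(\pi/p)\le\pi/p$ and $\cos(\pi/p)\ge1-2/p$. The constant is therefore at most $192(\pi/2+1/e)<400$. This proves (11).

It follows that $L_k\le\rho(J)\big(400n/(k(1-\theta^2))\big)^\gamma$. If $\theta(W)=0$, letting $\theta\downarrow0$ gives $L_k\le\rho(J)$. Both cases yield (12). ∎

For $n=2$, $k=1$ and $\theta=0$, inequality (12) is exactly (1). For two neurons the theorem covers the larger range $bc>-|ad|$.

We now pass to the space of activations. Following [10], write $\Delta(s)=\frac12\sqrt{1-4/s}$ for $s>4$, so that $x(1-x)<1/s$ means $|x-\frac12|>\Delta(s)$.

**Corollary 1:** *Assume $\theta(W)\le\theta<1$ and put $C=(400n/(1-\theta^2))^\gamma$. If all $|w_{ii}|>4C$, then every attractive fixed point lies within distance*
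$$\Big(\sum_i\big(\tfrac12-\Delta(|w_{ii}|/C)\big)^2\Big)^{1/2}$$
*of a vertex of the unit cube.*

If all $|w_{ii}|$ tend to infinity while the other weights stay fixed, (3) allows us to take $C\to1$. The saturation rate of [10, Corollary 1.1] therefore holds asymptotically for every fixed $n$ and every pattern of signs.

Taking for $k$ the number of gains that are at least $s$, we obtain a statement independent of $n$.

**Corollary 2:** *Assume $\theta(W)\le\theta$, where $0<\theta<1$. At an attractive fixed point, the fraction of neurons with gain at least $s>0$ is at most $400\,s^{-p}/(1-\theta^2)$.*

## 4 Quantitative analysis

We now determine how large the gains can actually be. By (5), it is enough to construct admissible matrices.

**Theorem 2:** *Let $0<\theta<1$ and $0<\rho<1$. Every $x\in(0,1)^n$ is a fixed point of a network with $\theta(W)\le\theta$, $\rho(J)=\rho$ and*
$$L_k\ge\rho\,\lfloor n/k\rfloor^{\gamma}\qquad\text{for all }k=1,\dots,n.$$

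*Proof:* We use a fractional power of an accretive matrix. Sector estimates for such powers go back to Kato [5], and the comparison of real parts below follows the resolvent argument of [6].

Identify $\mathbb C^m$ with the polynomials of degree less than $m$, and let $S_m$ be multiplication by $z$ modulo $z^m$. Put $f(z)=(1-z)/(1+z)$ and $R_m=f^\gamma(S_m)$. This is a real triangular Toeplitz matrix with unit diagonal. Since $f^\gamma$ belongs to the Hardy space $H^1$,
$$\xi^*R_m\xi=\int_{|z|=1}f(z)^\gamma|\xi(z)|^2\,\frac{|dz|}{2\pi}.$$
Almost everywhere on the circle, $\arg f^\gamma=\pm\alpha$. Hence, for $\xi\ne0$,
$$\operatorname{Re}\xi^*R_m\xi>0,\qquad|\operatorname{Im}\xi^*R_m\xi|\le\theta\operatorname{Re}\xi^*R_m\xi. \tag{14}$$

The symmetric part of $f(S_m)=I+2\sum_{j\ge1}(-S_m)^j$ is $m\eta\eta^T$, where $\eta_j=(-1)^j/\sqrt m$. For Hermitian $H>0$ and $K$, the Hermitian part of $(H+iK)^{-1}$ is $(H+KH^{-1}K)^{-1}\le H^{-1}$. Thus $\eta^T(s+f(S_m))^{-1}\eta\le1/(s+m)$ for $s>0$. The formula
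$$w^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty s^{\gamma-1}\Big(1-\frac s{s+w}\Big)ds$$
then gives $\eta^TR_m\eta\ge m^\gamma$.

Conjugate $R_n$ by an orthogonal matrix that diagonalizes its symmetric part. By (14), the result $T$ is $\theta$-admissible, and its spectral radius is 1.

For $m=\lfloor n/k\rfloor$, the matrix $R_n$ has $k$ disjoint diagonal blocks equal to $R_m$. By Ky Fan's maximum principle, the $k$ largest eigenvalues of its symmetric part sum to at least $km^\gamma$. These eigenvalues are diagonal entries of $T$. Apply (5) to $\rho T$. ∎

For these networks, Hardy's inequality gives $\sum_i\ell_i^p\ge(1-1/p)^p\rho^p\sum_k\lfloor n/k\rfloor$, which has order $n\log n$. On the other hand, $\sum_j|\lambda_j|^p=n\rho^p$. So $kL_k^p$ cannot be replaced by $\sum_i\ell_i^p$ in (11), even with a larger constant depending on $\theta$.

Let $\kappa(n,k,\theta)$ be the supremum of $L_k$ over all attractive fixed points of $n$-neuron networks with $\theta(W)\le\theta$. Requiring all weights to be nonzero, as in [10], does not change $\kappa$, because symmetric off-diagonal perturbations preserve (4).

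**Theorem 3:** *There is an absolute constant $c_0>0$ such that, for all $n\ge2$, $1\le k\le n$ and $0\le\theta<1$,*
$$\left(\frac{c_0\,n}{k(1-\theta^2)}\right)^{\gamma}\le\kappa(n,k,\theta)\le\left(\frac{400\,n}{k(1-\theta^2)}\right)^{\gamma}.$$
*For $\theta\ge1$, $\kappa(n,k,\theta)=\infty$.*

*Proof:* The upper bound is Theorem 1. For $\theta\ge1$, take the direct sum of $\frac12I_{n-2}$ and an arbitrarily large multiple of the nilpotent, 1-admissible matrix $\begin{pmatrix}1&1\\-1&-1\end{pmatrix}$. For $\theta=0$, diagonal matrices give $\kappa\ge1$. For $0<\theta\le\frac12$, Theorem 2 gives the lower bound with $c_0=3/8$.

Assume now $\frac12<\theta<1$, so that $\frac14<\gamma<\frac12$. We prove the following.

*Claim.* There is an absolute $c_1\in(0,1]$ such that, for every $m\ge1$, some $\theta$-admissible matrix of order $2m$ and spectral radius 1 has a diagonal entry at least $c_1m^\gamma(1-\theta^2)^{-1/2}$.

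Given the claim, take $m=\max(1,\lfloor n/(2k)\rfloor)\ge n/(4k)$. Form the direct sum of $\lfloor n/(2m)\rfloor\ge k/3$ copies of this matrix, and complete it by an identity block. Multiplying by $\rho\uparrow1$, we get
$$\kappa\ge\frac{c_1}3\Big(\frac n{4k}\Big)^\gamma(1-\theta^2)^{-1/2}.$$
This gives the theorem with $c_0=(c_1/3)^4/4$.

For $m=1$ the claim is satisfied by $(1-\theta^2)^{-1/2}\begin{pmatrix}1&\theta\\-\theta&-1\end{pmatrix}$. Let $m\ge2$ and $R=R_m$. Below, $\varepsilon$ is a small absolute constant, and $O(\varepsilon)$ denotes a term whose norm is at most an absolute constant times $\varepsilon$.

*Step 1: an almost invariant plane.* Let
$$w(z)=\sum_{j=0}^{m-2}\min(j+1,m-1-j)\,z^j,$$
and let $h$ be $(1+z)w$ normalized to unit length. The $m$ coefficients of $(1-z)w$ lie in $\{0,\pm1\}$. Also $\|(1+z)w\|\ge2w(1)/\sqrt m\ge\frac25m^{3/2}$. So $\|fh\|_{L^2}\le3/m$. Since $2\gamma<1$, Hölder's inequality gives
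$$\|R^jh\|\le\|f^{j\gamma}h\|_{L^2}\le(3/m)^{j\gamma},\qquad j=1,2.$$
The same bounds hold for $R^T$, because reversing the coordinates fixes $h$ and takes $R$ to $R^T$.

Put
$$\tau=\varepsilon(m/3)^\gamma,\qquad Z_+=I+\tau R,\qquad Z=Z_+\oplus(-Z_+),$$
$$u=(h,h)/\sqrt2,\qquad v=(h,-h)/\sqrt2 .$$
The eigenvalues of $Z$ are $\pm(1+\tau)$. Up to $O(\varepsilon)$, both $Z$ and $Z^T$ interchange $u$ and $v$, and their squares fix $u$ and $v$. Moreover, $v^TZ^2u=0$.

*Step 2: making two relations exact.* The following changes of basis are modelled on the normal form of a control system of relative degree two [4]. Let $y=Zu-v$. Both $y$ and $Zy$ are $O(\varepsilon)$. With $Q_1=I+yv^T$ and $Z_1=Q_1^{-1}ZQ_1$, we have
$$Z_1-Z=Q_1^{-1}\big((Zy)v^T-y\,v^TZ\big)=O(\varepsilon),\qquad Z_1u=v .$$
Also
$$v^TZ_1^2=(1+v^Ty)^{-1}v^TZ^2Q_1=v^T+O(\varepsilon),\qquad v^TZ_1v=v^TZ_1^2u=0.$$
Thus $r=Z_1^Tv-u$ is orthogonal to $u$ and $v$, and both $r$ and $r^TZ_1$ are $O(\varepsilon)$. With $Q_2=I-ur^T$ and $Z_2=Q_2^{-1}Z_1Q_2$, we obtain
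$$Z_2-Z_1=Q_2^{-1}(u\,r^TZ_1-vr^T)=O(\varepsilon),\qquad Z_2u=v,\qquad v^TZ_2=u^T .$$

Let $\Pi$ be the orthogonal projection onto $\{u,v\}^\perp=h^\perp\oplus h^\perp$, and put $Z_0=uv^T+vu^T+\Pi Z\Pi$. Then $E=Z_2-Z_0$ is $O(\varepsilon)$, with $Eu=0$ and $v^TE=0$.

We have $Z_0^{-1}=uv^T+vu^T+Y$, where $Y=Y_+\oplus(-Y_+)$. Here $Y_+$ inverts the compression of $Z_+$ to $h^\perp$, and $Y_+h=0$. By (14) this inverse exists and $\|Y\|\le1$. Hence
$$Z_2^{-1}=Z_0^{-1}-Z_0^{-1}E'Z_0^{-1},\qquad E'=E(I+Z_0^{-1}E)^{-1}=(I+EZ_0^{-1})^{-1}E .$$
Again $E'=O(\varepsilon)$, $E'u=0$ and $v^TE'=0$.

*Step 3: stretching the plane.* Let $s=(1-\theta)^{-1/4}$ and $\Lambda=suu^T+s^{-1}vv^T+\Pi$. The matrix $T=\Lambda Z_2^{-1}\Lambda^{-1}$ has spectral radius $1/(1+\tau)$. The two exact relations for $E'$ give
$$T=s^2uv^T+s^{-2}vu^T+Y-VE'V,\qquad V=s^{-1}vu^T+Y .$$

Split $\xi\in\mathbb C^m\oplus\mathbb C^m$ as $\xi_++\xi_-$. The form
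$$N(\xi)=\|V\xi\|^2+\|V^T\xi\|^2=s^{-2}\|(I-\Pi)\xi\|^2+\|Y\xi\|^2+\|Y^T\xi\|^2$$
is positive definite, and $N(\xi)=N(\xi_+)+N(\xi_-)$. For a matrix $X$ put
$$\delta_X(\xi)=\theta\operatorname{Re}(\xi_+^*X\xi_+-\xi_-^*X\xi_-)-|\operatorname{Im}\xi^*X\xi| .$$
This is superadditive in $X$, so we can estimate the parts of $T$ separately.

- For $X=s^2uv^T+s^{-2}vu^T$, the identity $uv^T+vu^T=hh^T\oplus(-hh^T)$ gives
$$\delta_X(\xi)\ge\frac{\theta(s^2+s^{-2})-(s^2-s^{-2})}2\,\|(I-\Pi)\xi\|^2=\frac\theta2\,s^{-2}\|(I-\Pi)\xi\|^2 .$$
- For $\zeta\in\mathbb C^m$, the number $\zeta^*Y_+\zeta$ is the complex conjugate of $\|\eta\|^2+\tau\eta^*R\eta$, both for $\eta=Y_+\zeta$ and for $\eta=Y_+^T\zeta$. By (14),
$$\delta_Y(\xi)\ge\frac\theta2\big(\|Y\xi\|^2+\|Y^T\xi\|^2\big).$$
- Since $|\xi^*VE'V\xi|\le\|E'\|N(\xi)$, we have $\delta_{-VE'V}(\xi)\ge-2\|E'\|N(\xi)$.

Fix $\varepsilon$ small enough that all the inverses above exist and $\|E'\|\le1/16$. Then $\delta_T(\xi)\ge N(\xi)/8>0$ for $\xi\ne0$. In particular, the symmetric parts of the two diagonal $m\times m$ blocks of $T$ are positive and negative definite, respectively. Diagonalize them by a block-diagonal orthogonal matrix. In the new basis, $\delta_T\ge0$ is precisely (4).

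The largest diagonal entry in that basis is at least
$$(h,0)^TT(h,0)\ge\frac{s^2+s^{-2}}2-\frac{s^{-2}}{16}\ge\frac{s^2}2 .$$
After multiplication by $1+\tau$, the spectral radius is 1 and this entry is at least
$$\tau s^2/2\ge\frac\varepsilon4\,m^\gamma(1-\theta^2)^{-1/2}.$$
The claim follows. ∎

Theorems 1 and 2 give $n^\gamma\le\kappa(n,1,\theta)\le(400n/(1-\theta^2))^\gamma$. Since $\theta/2\le\gamma\le\theta$, we can say how much asymmetry the bound (1) tolerates in large networks.

**Corollary 3:** *Let $0\le\theta_n<1$ and $n\to\infty$. Then $\kappa(n,1,\theta_n)\to1$ if and only if $\theta_n\log n\to0$. The sequence $\kappa(n,1,\theta_n)$ is bounded if and only if $\theta_n\log n$ is bounded.*

## 5 Conclusion

The two-neuron bound of Tiňo, Horne and Giles is a special case of a bound valid for any number of neurons. For asymmetry at most $\theta<1$, the worst-case loop gain at an attractive fixed point is $(n/(1-\theta^2))^{(2/\pi)\arctan\theta}$ up to an absolute factor, and this factor tends to 1 as $\theta\to0$. At $\theta=1$ the gains become unbounded, already for two neurons.

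We have not optimized the constants $c_0$ and 400. For $n\ge3$, agreement of the signs of $w_{ij}$ and $w_{ji}$ does not by itself imply $\theta(W)<1$, and Theorem 1 makes no claim about networks of larger asymmetry.
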